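# The Most Regular Integrate-and-Fire Neuron under Poisson Stimulation

Claude

*Autonomous unpublished manuscript*

*Abstract* — We consider an integrate-and-fire neuron with one voltage variable and Poisson input. The leak may be nonlinear, but it does not raise the voltage between reset and threshold. That range consists of N zones, each excitatory impulse moves the voltage at least one zone up, and all impulses preserve the order of voltages. Inhibition of any strength is allowed. We prove that the interspike interval, if its mean is finite, dominates in the convex order the gamma variable with shape 2N and the same mean. In particular, its coefficient of variation satisfies CV⁻² ≤ 2N, and the number 2N is the best possible. For linear leak, equal additive excitatory impulses and additive inhibition of finite mean amplitude, we prove that CV⁻² ≤ N + O(√N) uniformly in the input. For the same neuron without inhibition, the supremum of CV⁻² over input intensities is N + κ√N + o(√N), with an explicit κ ≈ 0.129.

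## I. INTRODUCTION

How regular can the output of a neuron be if its input is completely irregular? For a perfect integrator, which fires at every $N$-th impulse of a Poisson stream, the answer is elementary. The interspike interval (ISI) has a gamma distribution, and its coefficient of variation is $CV=1/\sqrt N$. This value is the usual benchmark in discussions of neuronal variability [1], [2].

Once leak and inhibition are present, the variability is mostly studied numerically or in the diffusion approximation, see e.g. [3]–[5]. Exact expressions have been found in special cases, such as threshold two [6], exponentially distributed amplitudes [7] and purely inhibitory noise [8]. Kravchuk [9] developed an exact method for the leaky integrate-and-fire (LIF) neuron with any $N$. She divides the voltage range into $N$ zones, so that an input impulse moves the voltage one zone up. The resulting expressions grow in complexity with $N$, and they do not show which output statistics are possible at all.

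For a Markov chain with $n$ transient states, the corresponding question is settled. Aldous and Shepp [10] proved that its absorption time has $CV^{-2}\le n$, and O'Cinneide [11] extended this to all convex measures of dispersion. A leaky neuron, however, has a continuum of states. Bounds in terms of the mean number of jumps [12] give no limit in terms of $N$ either, since leak can make that number arbitrarily large. Moreover, the decay of the voltage is a noiseless clock, which the neuron might use to time its spikes.

In this paper, we show that the zones of [9] can take the place of states. Under conditions 1–3 below, the deterministic clock improves $CV^{-2}$ over the perfect integrator by at most a factor of two, and the corresponding bound holds for every convex measure of dispersion (Theorem 1). Nonlinear leaks come arbitrarily close to this limit (Theorem 2). For Stein's model with inhibition, $1/\sqrt N$ is a lower bound for $CV$ to leading order in $N$ (Theorem 3). It is not an exact bound, and for the neuron of [9] we find the next term (Theorem 4). No diffusion approximation is used.

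## II. PROBLEM STATEMENT

### A. Integrate-and-Fire neuronal model

The state of the neuron is a real number $V$. It starts from the reset value $V=0$. The neuron fires at the first moment $T$ when $V\ge V_0$, where $V_0>0$, and is then reset. We assume that $\mu=\mathbb ET<\infty$ and that the following conditions hold.

1. *Leak.* Between impulses, $dV/dt=-f(V)$. The function $f$ is locally Lipschitz, solutions do not escape to $-\infty$ in finite time, and $f\ge0$ on $[0,V_0]$.
2. *Input.* Impulses arrive at the moments $t_1<t_2<\dots$ of a Poisson process with intensity $\lambda$. Each impulse replaces $V$ with $J(V)$, where $J$ is a random nondecreasing function. These functions are independent, identically distributed and independent of the arrival times.
3. *Zones.* There are borders $0=b_0<b_1<\dots<b_N=V_0$ such that, almost surely, for all $x<V_0$,
$$J(x)>\max(x,0)\quad\Longrightarrow\quad x<b_i\le J(x)\ \text{ for some } i\in\{0,\dots,N\}. \tag{1}$$

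We call the neuron *nonnegative* if $f(0)=0$ and $J(0)\ge0$ almost surely. Its voltage then never falls below the reset value.

In *Stein's model* [1], $f(V)=V/\tau$, an excitatory impulse adds a fixed $h>0$, and an inhibitory impulse subtracts a random positive amount. Condition 3 holds with
$$N=\lceil V_0/h\rceil,\qquad b_i=V_0-(N-i)h,\quad i\ge1. \tag{2}$$
These are the zones of [9], except that we omit the empty bottom zone when $V_0/h$ is an integer. The *LIF neuron* of [9] is Stein's model without inhibition.

The conditions also allow synaptic failures and random excitatory amplitudes of size at least $h$. They allow conductance impulses $J(x)=x+c(V_{\rm rev}-x)$, $0\le c\le1$, provided that $V_{\rm rev}\le0$ for inhibition, while for excitation $V_{\rm rev}>V_0$ and $c$ is bounded away from zero. In these examples, $N$ is the number of simultaneous weakest excitatory impulses which fire the neuron.

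### B. Measures of regularity

We define the regularity of the neuron as
$$R=CV^{-2}=\mu^2/\operatorname{Var}T .$$
We write $X\succeq Y$ (the convex order) if $\mathbb E\varphi(X)\ge\mathbb E\varphi(Y)$ for all convex $\varphi$. It is enough to check this for continuously differentiable convex $\varphi$ with bounded derivative. The relation forces equal means and is preserved by independent sums [13].

Throughout, $E,E',E_i,E_i'$ are independent exponential variables with mean 1, and $\Gamma_n=E_1+\dots+E_n$. Thus $\mu\Gamma_n/n$ is the ISI of a perfect integrator with threshold $n$ and the same firing rate as our neuron.

## III. THE METHOD

### A. Zones of the mean waiting time

As in [10], [11], we describe a state by the mean time left until absorption. Let $m(x)$ be the mean time to firing from the voltage $x$, with $m(x)=0$ for $x\ge V_0$. Two copies of the neuron with the same input stay ordered until the upper one fires. Therefore $m$ is nonincreasing. Put
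$$m_i=m(b_i),\qquad \ell_i=m_{i-1}-m_i\ge0,\qquad \ell_1+\dots+\ell_N=m_0=\mu .$$
Let us introduce the set
$$B=\{m_1,\dots,m_N\}\cup[m_0,\infty). \tag{3}$$
For a nonnegative neuron, we take $B=\{m_1,\dots,m_N\}$ instead and consider only voltages $x\ge0$.

We call a change $y\to y'$

- *free*, if $y'\ge y$ or $[y',y]\subset B$;
- *pinned*, if $y'<y$ and $[y',y]$ meets $B$.

**Lemma 1.** *The leak produces only free changes of $m(V)$. An impulse produces a free or a pinned change.*

*Proof.* Let the voltage go from $x$ to $x'$. Suppose first that $x'\le\max(x,0)$, which always holds for the leak. Then either $x'\le x$ and $m(x')\ge m(x)$, or $x<x'\le0$ and both values of $m$ lie in $[m_0,\infty)$. Otherwise, (1) gives $m(x')\le m_i\le m(x)$ for some $i$, and $i\ge1$ if $x\ge0$. ∎

We also need the equation for $m$. Fix $x<V_0$ with $m(x)<\infty$. Let $x_s$ be the trajectory from $x$ without impulses, and put $Y(s)=m(x_s)$. Conditioning on the first impulse gives
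$$e^{-\lambda s}Y(s)=\int_s^\infty e^{-\lambda v}\bigl(1+\lambda\,\mathbb E\,m(J(x_v))\bigr)\,dv .$$
So $Y$ is locally absolutely continuous, $e^{-\lambda s}Y(s)\to0$ as $s\to\infty$, and for almost all $s$
$$1+Y'(s)+\lambda\bigl(\mathbb E\,m(J(x_s))-Y(s)\bigr)=0 . \tag{4}$$

### B. The comparison process

We now attach to each $y\ge0$ a random time $Z_y$ with mean $y$. Let $d(y)$ be the distance from $y$ to $B$. Let $(Z_y)_{y\ge0}$ be the nondecreasing process with independent increments such that $Z_0=0$ and
$$\mathbb E\,e^{-s(Z_y-Z_{y'})}=\exp\Bigl(-\int_{y'}^{y}\frac{s\,dv}{1+s\,d(v)}\Bigr),\qquad y'\le y,\quad s\ge0 . \tag{5}$$
On $B$, this process grows with unit speed. Outside $B$, it has exponential jumps with mean $d(v)$, which occur at the rate $1/d(v)$. In particular, $\mathbb EZ_y=y$.

Consider an interval of length $l$ which starts at either end of a gap of $B$ and stays within that gap. Let the gap have length $2c\le\infty$. For this interval, (5) equals $1/(1+sl)$ if $l\le c$, and $(1+s(2c-l))/(1+sc)^2$ if $l>c$. Hence the increment of $Z$ over it is distributed as
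$$lE\quad(l\le c),\qquad\qquad c\,(E+\varepsilon E')\quad(c<l\le2c), \tag{6}$$
where $\varepsilon$ is an independent Bernoulli variable with mean $(l-c)/c$. Taking whole gaps, we obtain
$$Z_\mu\overset{d}{=}\sum_{i=1}^N\frac{\ell_i}{2}\,(E_i+E_i') . \tag{7}$$
For a nonnegative neuron, the first term in (7) is replaced with $\ell_1E_1$.

Fix a continuously differentiable convex $\varphi$ with $|\varphi'|\le L$, and put
$$F(t,y)=\mathbb E\varphi(t+Z_y),\qquad H(t,y)=\mathbb E\varphi'(t+Z_y).$$
The function $F$ is $L$-Lipschitz in each variable.

**Lemma 2.** *The inequality*
$$F(t',y')-F(t,y)\ge(t'-t+y'-y)\,H(t,y) \tag{8}$$
*holds for a free change $y\to y'$ and any $t,t'$. It also holds for a pinned change if $t'=t$.*

*Proof.* For a free change, $Z_{y'}-Z_y$ is independent of $Z_y$ and has mean $y'-y$. (It is a constant if $y'<y$.) So (8) follows from the tangent inequality for $\varphi$ at the point $t+Z_y$.

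For a pinned change, consider the following property of a variable $X\ge0$:
$$\mathbb E\varphi(z+X)-\varphi(z)\le\mathbb EX\cdot\mathbb E\varphi'(z+X)\quad\text{for all }z. \tag{9}$$
Constants have this property by convexity.

Next, let $X=c(E+\varepsilon E')$ with $\mathbb E\varepsilon=\beta\in[0,1]$, and put $p_k=\mathbb E\varphi'(z+c\Gamma_k)$. Integration by parts shows that the left side of (9) equals $c(p_1+\beta p_2)$. The right side equals $c(1+\beta)((1-\beta)p_1+\beta p_2)$, which is larger by $c\beta^2(p_2-p_1)\ge0$. So both variables in (6) satisfy (9).

Finally, (9) is preserved by independent sums. Indeed, applying it to $X_2$ given $X_1$, and then to $X_1$, we get
$$\mathbb E\varphi(z+X_1+X_2)-\varphi(z)\le\mathbb EX_2\,\mathbb E\varphi'(z+X_1+X_2)+\mathbb EX_1\,\mathbb E\varphi'(z+X_1),$$
and $\varphi'$ is nondecreasing.

An interval $[y',y]$ which meets $B$ consists of finitely many pieces, each of which either lies in $B$ or is of the type considered in (6). Therefore $X=Z_y-Z_{y'}$ satisfies (9). Take $z=t+Z_{y'}$ and average. This gives $F(t,y)-F(t,y')\le(y-y')H(t,y)$, which is (8). ∎

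### C. The limit of regularity

**Theorem 1.** *Let conditions 1–3 hold and $\mu<\infty$. Put $n=2N$, or $n=2N-1$ if the neuron is nonnegative. Then*
$$T\ \succeq\ Z_\mu\ \succeq\ \mu\,\Gamma_n/n . \tag{10}$$
*In particular, $R\le n$.*

*Proof.* Put $g(t,x)=F(t,m(x))$. Fix $t$ and $x<V_0$ with $m(x)<\infty$. The function $\psi(s)=g(t+s,x_s)=F(t+s,Y(s))$ is locally absolutely continuous. Write $H_s=H(t+s,Y(s))$.

Apply Lemmas 1 and 2, first to the leak over a short time interval and then to an impulse. For almost all $s$, we obtain
$$\psi'(s)\ge(1+Y'(s))\,H_s,$$
$$\mathbb E\,g(t+s,J(x_s))-\psi(s)\ge\bigl(\mathbb E\,m(J(x_s))-Y(s)\bigr)H_s .$$
By (4), it follows that
$$\psi'(s)-\lambda\psi(s)+\lambda\,\mathbb E\,g(t+s,J(x_s))\ge0 .$$
Multiply by $e^{-\lambda s}$ and integrate over $s>0$. Since $e^{-\lambda s}\psi(s)\to0$, the result is
$$g(t,x)\le\mathbb E_x\,g\bigl(t+t_1,V(t_1)\bigr). \tag{11}$$
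Here and below, $V$ is taken just after an impulse and before any reset.

Let $T_k=\min(t_k,T)$. By the Markov property, $\mathbb E\,m(V(T_k))=\mathbb E(T-T_k)$, which is finite and tends to zero. So we may iterate (11):
$$\mathbb E\varphi(Z_\mu)=g(0,0)\le\mathbb E\,g(T_k,V(T_k))\le\mathbb E\varphi(T)+2L\,\mathbb E(T-T_k).$$
Letting $k\to\infty$ proves the first relation in (10).

By (7), $Z_\mu$ is a weighted sum of $n$ independent exponential variables, with weights adding up to $\mu$. Its conditional mean, given their unweighted sum $\Gamma_n$, is $\mu\Gamma_n/n$. Jensen's inequality gives the second relation. ∎

The theorem also controls the output over any observation time.

**Corollary.** *Under the same assumptions, let $C(t)$ be the number of output spikes in a window of length $t$ in the stationary regime. Let $C^*(t)$ be the same number for the perfect integrator with threshold $n$ and the same firing rate. Then $C(t)\succeq C^*(t)$ for every $t>0$. In particular, the Fano factor of the neuron is at least that of this integrator in every window.*

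*Proof.* The output is a renewal process. Let $\Sigma_k$ be a sum of $k$ ISIs. In the stationary regime,
$$\mathbb P(C(t)>k)=\frac1\mu\int_0^t\bigl[\mathbb P(\Sigma_k\le s)-\mathbb P(\Sigma_{k+1}\le s)\bigr]ds .$$
Summation gives $\mathbb E(C(t)-k)_+=\mathbb E(t-\Sigma_k)_+/\mu$ for $k=0,1,\dots$. By (10), this is at least $\mathbb E(C^*(t)-k)_+$, with equality at $k=0$. For variables with nonnegative integer values, these relations are equivalent to the convex order. ∎

Two of the assumptions deserve a comment. Without the sign condition on $f$, a constant current could make the neuron fire almost periodically.

The monotonicity of $J$ is what prevents the neuron from reading its own clock. Indeed, take a linear leak, $N=2$ and $b_1<x'<x''<V_0$. Let $J(x)=x''$ for $x<b_1$, $J(x)=V_0$ on $[b_1,x']$, and $J(x)=x$ for $x>x'$. Then (1) holds, but $T$ tends to the constant $\tau\ln(x''/x')$ as $\lambda\to\infty$.

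### D. Neurons which approach the limit

**Theorem 2.** *Fix $V_0$, $h$ and $\lambda$, let $J(x)=x+h$, and let $N$ be given by (2). There is a sequence of smooth leaks satisfying condition 1 for which $\lambda T\to\Gamma_{2N}$ in distribution and with all moments. There is also such a sequence of nonnegative neurons with $\lambda T\to\Gamma_{2N-1}$. So neither value of $n$ in Theorem 1 can be reduced.*

*Proof.* Take $h=1$, so that $N-1<V_0\le N$. The case $n=1$ is trivial. Otherwise, we choose points $s_0\le0<s_1<\dots<s_n=V_0$ with
$$s_{k+1}-s_k<1,\qquad s_{k+2}-s_k>1 \tag{12}$$
whenever the indices are in range. For small $\eta>0$, the following choices work.

- For $n=2N$, put $s_{2i}=V_0-(N-i)(1+\eta)$ and $s_{2i-1}=s_{2i}-2\eta$.
- For $n=2N-1$, put $s_{2i}=i(1+\eta)$ and $s_{2i+1}=V_0-(N-1-i)(1+\eta)$. Here $s_0=0$.

Let $f=Af_1$, where $f_1\ge0$ is smooth, bounded and vanishes exactly at $s_0,\dots,s_{n-1}$. The leak cannot carry the voltage through these points. By (12), $V\ge s_k$ after $k$ impulses, so $T\le t_n$.

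Now fix the arrival times and let $A\to\infty$. Just before $t_1$, the voltage tends to $s_0$. Suppose that just before $t_{k+1}$ it tends to $s_k$, where $k\le n-2$. Just after that impulse it tends to $s_k+1\in(s_{k+1},s_{k+2})$. So the neuron does not fire, and just before $t_{k+2}$ the voltage tends to $s_{k+1}$. Hence $T=t_n$ for all large $A$. Dominated convergence completes the proof. ∎

### E. Linear leak

The neurons above spend two impulses on almost every zone, because their leak has a fine structure on the scale $h$. For a linear leak, the factor of two disappears as $N$ grows.

**Theorem 3.** *In Stein's model, with any $\tau$, any positive excitatory intensity, any inhibitory intensity and any distribution of inhibitory amplitudes with finite mean,*
$$CV\ \ge\ \frac{1}{4+\sqrt{N+71}} . \tag{13}$$

The constants are not optimized. Bound (13) improves on Theorem 1 only when $N$ exceeds a few hundred.

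*Proof.* Choose units with $h=\tau=1$. Let $\lambda_e$ be the excitatory intensity, and let $\nu(dw)$ be the intensity of inhibitory impulses with amplitude $w$.

*Step 1: a martingale.* We use a function known from Novikov's martingale method [14]:
$$\Psi(x)=\int_0^\infty\frac{e^{ux}-1}{u}\,e^{-\Lambda(u)}du,$$
$$\Lambda(u)=\int_0^u\Bigl(\lambda_e(e^v-1)-\int(1-e^{-vw})\,\nu(dw)\Bigr)\frac{dv}{v}.$$
Since $\Lambda(u)/u\to\infty$, the function $\Psi$ is finite everywhere. It is increasing and convex, and $\Psi(0)=0$. The generator of the voltage without threshold multiplies $e^{ux}$ by $u(\Lambda'(u)-x)$. Therefore it maps $\Psi$ to
$$\int_0^\infty(\Lambda'(u)-x)\,e^{ux-\Lambda(u)}du=1 .$$
So $M_t=\Psi(V(t))-\Psi(V(0))-t$ is the compensated sum of the jumps of $\Psi(V)$.

Let $\rho$ be the first moment when $V\ge b$, where $V(0)<b\le V_0$ and $b>0$. Up to $\rho$, the jumps of $M$ are bounded by $\Psi'(V_0+1)$ times the amplitudes of the impulses. Hence $M$, stopped at $\rho$, is a martingale, and $\mathbb E\rho\le\Psi(V_0+1)-\Psi(V(0))<\infty$. The stopped martingale therefore has integrable total variation. It follows that
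$$\mathbb EM_\rho=0,\qquad\text{and}\qquad \mathbb EM_\rho^2=\mathbb E\sum_{t\le\rho}(\Delta M_t)^2\quad\text{if }\mathbb E\rho^2<\infty . \tag{14}$$

Put $b_{N+1}=V_0+1$ and $m_{N+1}=0$. Start from $b_j$, where $1\le j<N$, and take $b=b_{j+1}$. Then $b_{j+1}\le V(\rho)<b_{j+2}$ and $m_j=\mathbb E\rho+\mathbb E\,m(V(\rho))$. So (14) gives
$$\Psi(b_{j+1})-\Psi(b_j)\le m_j-m_{j+2}. \tag{15}$$

*Step 2: choice of a border.* By Theorem 1, we may assume that $N\ge3$ and $0<\operatorname{Var}T<\infty$. Put $a=\operatorname{Var}T/\mu$, so that $\mu=aR$ and $\operatorname{Var}T=a^2R$.

Let $k\in\{0,\dots,N+1\}$ maximize $m_k+4ak$. Then $m_k\ge4a(N+1-k)$. If $k\le2$, this would give $R\ge4(N-1)>2N$, which is impossible. So $j=k-2$ satisfies $1\le j<N$. With $r=N-j$, we have
$$m_j-m_k\le8a,\qquad m_k\ge4a(r-1). \tag{16}$$
Now start from $0$, and let $\rho$ be the first passage time to $b_j$. Then $V(\rho)\in[b_j,b_{j+1})$. Conditioning on the history up to $\rho$, we get $\operatorname{Var}T=D_1+D_2$, where
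$$D_1=\operatorname{Var}\bigl(\rho+m(V(\rho))\bigr),\qquad D_2=\mathbb E\operatorname{Var}_{V(\rho)}T .$$

*Step 3: above the border.* Apply Theorem 1 with $V(\rho)$ as the reset value and with the $r$ remaining zones. Since $m(V(\rho))\ge m_k$,
$$D_2\ge\frac{m_k^2}{2r}=2am_k+\frac{m_k(m_k-4ar)}{2r}\ge2am_k-8a^2 . \tag{17}$$
The last inequality is clear if $m_k\ge4ar$, and follows from (16) otherwise.

*Step 4: below the border.* Put $\Phi=\Psi+m$, so that $\rho+m(V(\rho))=\Phi(V(\rho))-M_\rho$. On $[b_j,b_{j+1}]$, the function $\Psi$ increases and $m$ decreases, each by at most $8a$, see (15) and (16). So the oscillation of $\Phi$ there is at most $8a$, and the standard deviation of $\Phi(V(\rho))$ is at most $4a$. Therefore
$$\mathbb EM_\rho^2\le(\sqrt{D_1}+4a)^2\le D_1+8a^2\sqrt R+16a^2, \tag{18}$$
$$\mu=\mathbb E\,\Phi(V(\rho))\le\Phi(b_j)+8a\le\Psi(b_j)+m_k+16a . \tag{19}$$

Each border $b_i$, $1\le i\le j$, is first reached by an excitatory impulse which arrives at a voltage in $[b_i-1,b_i)$. These $j$ impulses are distinct, and we call them *leading*. By convexity, the $i$-th of them makes a jump of $M$ of at least $\delta_i=\Psi(b_i)-\Psi(b_i-1)$. Also, $\sum_{i\le j}\delta_i\ge\Psi(b_j)$.

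Let $Q$ be the contribution of all other impulses to the right side of (14), and put
$$\Xi=Q+\sum_{i\le j}(\delta_i-a)^2\ge0 .$$
Using (19), we obtain
$$\mathbb EM_\rho^2\ge Q+\sum_{i\le j}\delta_i^2\ge\Xi+2a(\mu-m_k-16a)-ja^2 . \tag{20}$$
Combining (17), (18) and (20) gives
$$a^2R\ge\Xi+a^2\bigl(2R-j-56-8\sqrt R\bigr),$$
that is,
$$R-8\sqrt R+r+\Xi/a^2\le N+56 . \tag{21}$$
Since $r\ge1$, we have $(\sqrt R-4)^2\le N+71$, which implies (13). ∎

### F. The most regular LIF neuron

Theorem 3 gives $R\le N+O(\sqrt N)$. The correction is really of this order. At $\lambda\tau\sim N^{3/2}$, the leak wastes a number of impulses of order $\sqrt N$, while the fluctuations of that number stay bounded. The neuron can then act almost as a perfect integrator with a higher threshold.

**Theorem 4.** *For the LIF neuron without inhibition, as $N\to\infty$, uniformly in $V_0/h\in(N-1,N]$,*
$$\sup_{\lambda>0}R=N+\kappa\sqrt N+o(\sqrt N),$$
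*where*
$$\kappa=\frac{\sqrt3}{2}\,\max_{\sigma>0}\Bigl[\sigma-\sqrt{\frac2\pi}\sum_{k\in\mathbb Z}e^{-(k+1/2)^2/(2\sigma^2)}\Bigr]\approx0.129 . \tag{22}$$

The bracket is positive for small $\sigma$, so $\kappa>0$. Numerically, the maximum is at $\sigma\approx0.168$.

*Proof.* Keep $h=\tau=1$, and put $\gamma=N^{3/2}/(2\lambda)$.

*Step 1: if $R\ge N$ and $N$ is large, then $\gamma$ is bounded.* By (21) and Theorem 1, both $r$ and $\Xi/a^2$ are $O(\sqrt N)$. In particular, $j\ge3N/4$. Let $i=\lceil N/4\rceil$. The numbers $\delta_1,\delta_2,\dots$ increase, so $\delta_i<a/2$ would give $\Xi\ge ia^2/4$, which is too large. Hence every impulse which arrives at $V\ge b_i-1$ makes a jump of $M$ of at least $a/2$.

Let $\Theta$ be the time spent at $V\ge b_i$ before $\rho$. At least $j-i$ impulses arrive during this time, so $\lambda\,\mathbb E\Theta\ge j-i$.

The quantity $(V-b_i)_+$ goes from $0$ to at least $j-i$, and it loses at least $b_i\Theta$ through the leak. It gains at most 1 from each impulse which arrives at $V\ge b_i-1$, and nothing from the others. So there are at least $j-i+b_i\Theta$ such impulses, and only $j-i+1$ of them are leading. Therefore
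$$Q\ge\frac{a^2}{4}\Bigl(\frac{b_i(j-i)}{\lambda}-1\Bigr).$$
Since $Q\le\Xi$, we get $N^2/\lambda=O(\sqrt N)$, as required.

*Step 2: the number of impulses.* From now on, $\gamma$ is bounded, and constants may depend on its bound. Write $t_k=\Gamma_k/\lambda$. In the absence of the threshold, the voltage after the $k$-th impulse is
$$U_k=\sum_{l\le k}e^{-(t_k-t_l)}.$$
The neuron fires at the impulse with number $K=\min\{k:U_k\ge V_0\}$. We have
$$\mathbb EU_k=u(k),\qquad u(k)=\frac{1-q^k}{1-q},\qquad q=\frac{\lambda}{1+\lambda}.$$
For real $k\in[0,3N]$, $u'(k)=1-k/\lambda+O(1/N)$. So the root of $u(\xi)=V_0$ satisfies
$$\xi=N+\gamma\sqrt N+O(1). \tag{23}$$

Put $W_k=U_k-u(k)$. For $i\le k$,
$$\frac{\partial U_k}{\partial E_i}=-\frac1\lambda\sum_{l<i}e^{-(t_k-t_l)}\in[-k/\lambda,\,0]. \tag{24}$$
If we reveal $E_1,E_2,\dots$ in turn, the martingale differences of $W_k$ are thus bounded by $k(E_i+1)/\lambda$. Burkholder's inequality gives $\mathbb EW_k^4=O(k^6/\lambda^4)=O(1)$ for $k\le3N$. Consequently,
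$$\mathbb P(K=k)\le\mathbb P(U_k\ge V_0)=O\bigl((\xi-k)^{-4}\bigr),\qquad k<\xi-1,$$
$$\mathbb P(K>k)\le\mathbb P(U_k<V_0)=O\bigl((k-\xi)^{-4}\bigr),\qquad \xi+1<k\le3N .$$
Also, $\mathbb P(K>3Nl)\le\mathbb P(K>3N)^l$ for integers $l\ge1$, because earlier impulses can only add to the voltage. These estimates give
$$\mathbb E(K-\xi)^2=O(1). \tag{25}$$

Let $k_0=\lfloor\xi\rfloor$ and $G_N=(\Gamma_{k_0}-k_0)/\sqrt N$. We have $\lambda T=K+(\Gamma_K-K)$. By Wald's identities, $\Gamma_K-K$ has mean zero and variance $\mathbb EK$, and its mean square distance from $\Gamma_{k_0}-k_0$ is $\mathbb E|K-k_0|=O(1)$. So
$$\lambda\mu=\mathbb EK,\qquad\operatorname{Var}(\lambda T)=\mathbb EK+2c_N\sqrt N+O(1),$$
where $c_N=\mathbb E[G_N(K-k_0)]=O(1)$. Together with (23) and (25), this yields
$$R=N+(\gamma-2c_N)\sqrt N+O(1). \tag{26}$$

*Step 3: the limit of $c_N$.* Consider a sequence of neurons with $N\to\infty$, along which $\gamma\to\gamma_*$ and $\xi-k_0\to\alpha\in[0,1]$. Both $G_N$ and $K$ are nondecreasing functions of the independent variables $E_i$. So $c_N\ge0$ by Harris's inequality. If $\gamma_*=0$, then (26) gives $R\le N+o(\sqrt N)$.

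Let $\gamma_*>0$. By (24), the centered variable
$$W_{k_0}+\frac1\lambda\sum_{i\le k_0}(i-1)(E_i-1)$$
has all partial derivatives bounded by $k_0t_{k_0}/\lambda$. The Poincaré inequality for independent exponential variables, $\operatorname{Var}X\le4\,\mathbb E|\nabla X|^2$ [15], shows that its variance is $O(1/N)$. By the central limit theorem, $(G_N,W_{k_0})$ then converges in distribution to a centered Gaussian pair $(G,W)$ with
$$\operatorname{Var}G=1,\qquad\operatorname{Var}W=\sigma^2=\tfrac43\gamma_*^2,\qquad\operatorname{Cov}(G,W)=-\gamma_* .$$

The loss of voltage between consecutive impulses near $k_0$ tends to zero in probability. So for each fixed integer $l$,
$$U_{k_0+l}-V_0-(l-\alpha+W_{k_0})\to0\quad\text{in probability}.$$
Since $K-k_0$ is tight and $W$ has a density, the pair $(G_N,K-k_0)$ converges to $(G,\lceil\alpha-W\rceil)$. The products $G_N(K-k_0)$ are uniformly integrable, by (25) and because $\mathbb EG_N^4=O(1)$. Gaussian integration by parts now gives
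$$c_N\to\mathbb E\bigl[G\lceil\alpha-W\rceil\bigr]=\frac{\gamma_*}{\sigma\sqrt{2\pi}}\sum_{k\in\mathbb Z}e^{-(k-\alpha)^2/(2\sigma^2)} .$$
Substituting this into (26), we find
$$\frac{R-N}{\sqrt N}\to\frac{\sqrt3}{2}\Bigl[\sigma-\sqrt{\frac2\pi}\sum_{k\in\mathbb Z}e^{-(k-\alpha)^2/(2\sigma^2)}\Bigr]. \tag{27}$$
By Jacobi's product formula for the theta function, the sum is smallest at $\alpha=1/2$. So the limit in (27) is at most $\kappa$.

By Step 1, every sequence of neurons with $R\ge N\to\infty$ has a subsequence of the kind just considered. This proves the upper bound.

For the lower bound, take the maximizing $\sigma$ in (22). The root $\xi$ depends continuously on $\lambda$. By (23), for any $V_0\in(N-1,N]$ we can therefore choose $\gamma=\sqrt3\,\sigma/2+O(N^{-1/2})$ so that $\xi-k_0=1/2$. For this choice, the limit in (27) equals $\kappa$. ∎

## IV. CONCLUSIONS

We have found the exact limit of regularity for Poisson-driven integrate-and-fire neurons which satisfy conditions 1–3 and have finite mean ISI. A neuron with $N$ zones is never more regular than the perfect integrator with threshold $2N$ and the same firing rate. This holds for every convex measure of dispersion, both for intervals and for stationary spike counts. Within this class, a measured $CV$ therefore implies $N\ge1/(2\,CV^2)$, without any knowledge of the leak, the input intensity or the inhibition.

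For Stein's model, the limit is $N+O(\sqrt N)$. Without inhibition, the coefficient of $\sqrt N$ is given by (22). We have not determined this coefficient in the presence of inhibition. Nor do the results cover non-Poisson input, such as the output of another neuron.
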